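\documentclass[11pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\otau}{\overline{\tau}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tl}{\widetilde{\lambda}}

\begin{document}

\title[ADMM with oscillating step sizes]{Alternating direction method of multipliers with oscillating step sizes: polylogarithmic complexity for the obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the finite element obstacle problem with mesh size $h$, the linear convergence theory of the alternating direction method of multipliers (ADMM) guarantees an accuracy $\varepsilon$ after $\mathcal{O}(h^{-1}|\log\varepsilon|)$ iterations. We prove that $\mathcal{O}(|\log h|^b|\log\varepsilon|)$ iterations suffice, for a fixed exponent $b$, if the scalar step size moves slowly up and down between $1$ and $h^{-2}$. Limiting the range of the step size gives the mesh-independent bound $\mathcal{O}(|\log\varepsilon|^{b+1})$. The estimates are global. They hold for regular free boundaries and weakly acute meshes in two and three dimensions, with the constraint imposed by an exact penalty. In contrast, every non-increasing sequence of step sizes needs almost $h^{-1/3}$ iterations to reach discretization accuracy on a standard example.
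\end{abstract}

\maketitle

\section{Introduction}

The alternating direction method of multipliers (ADMM) of \cite{GM75,GM76} is a standard solver for nonsmooth convex variational problems. It has one parameter, the step size, which determines its efficiency. Here, we ask how much can be gained by varying this parameter during the iteration.

We consider the finite element obstacle problem in the form
\[
\inf_{v\in X}F(v)+G(v),
\]
where $G$ is the Dirichlet energy with a load term and $F$ enforces the constraint. An iteration with step size $\tau$ consists of a nodewise projection and one linear system with the operator $-\Delta_h+\tau$.

For an optimized fixed step size, Deng and Yin \cite{DY16} and Giselsson and Boyd \cite{GB17} bound the number of iterations per digit of accuracy by the square root of a condition number. In our case this is of order $h^{-1}$. The available rates that do not involve a condition number are algebraic in the number of iterations, cf.~\cite{HY12,GOSB14}. Woodworth and Srebro \cite{WS16} show that, for general convex functionals, no deterministic method based on gradients and proximal maps can improve on the square root. Accordingly, the general theory of variable step sizes is mainly concerned with preserving convergence, typically for sequences of bounded variation \cite{HYW00,LT19,ABDT25}.

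Bartels and Milicevic \cite{BM17} analyze non-increasing step sizes and propose the Variable-ADMM, which reduces the step size whenever the residual contracts too slowly. For the obstacle problem they observe iteration numbers that depend only weakly on the mesh, while their linear convergence estimate is no better than the one for a fixed step size. This leaves open whether variable step sizes can remove the polynomial dependence on $h^{-1}$.

There is a classical precedent in the linear case. With cyclic geometric parameters, the alternating direction iteration of Peaceman and Rachford \cite{PR55} needs $\mathcal{O}(|\log h|)$ steps per digit. The argument uses commuting operators \cite{BV59}; see \cite{W66} for a noncommutative linear case. It does not apply to the Laplacian and a pointwise constraint with an unknown contact set.

Mesh dependence also affects other solvers. Iteration numbers of the primal-dual active set method are observed to grow like $h^{-1}$ \cite{PH26}. The sharp global estimates for standard monotone multigrid deteriorate like $|\log h|^2$ in two and $h^{-2/3}$ in three dimensions \cite{SSC26}; see \cite{GK09} for a survey. Zaupa and Johansson \cite{ZJ26} accelerate the ADMM after identification of the active set by using a separate step size for each constraint.

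In this paper we keep a single scalar step size and prove the following.
\begin{enumerate}
\item If $\log\tau_j$ follows a slow triangular wave, the ADMM reaches the accuracy $\varepsilon$ in the energy norm within
\[
\mathcal{O}\bigl(\min\{|\log h|,|\log\varepsilon|\}^{b}\,|\log\varepsilon|\bigr)
\]
iterations (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). The exponent $b$ depends only on the dimension and the shape regularity of the meshes.
\item On the obstacle example of \cite{BM17}, every non-increasing sequence of step sizes needs at least $ch^{-1/3}|\log h|^{-1/6}$ iterations to reach a nodal error $h^2/64$ (Theorem~\ref{thm:lower}). This covers all fixed step sizes and the Variable-ADMM.
\end{enumerate}
To our knowledge, (1) is the first bound for the ADMM with scalar step sizes on the obstacle problem that is smaller than every power of $h^{-1}$ and $\varepsilon^{-1}$. It assumes a regular free boundary and an exact penalty formulation of the constraint.

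The idea is that a step with parameter $\tau$ leaves two kinds of error almost unchanged. These are primal errors on length scales much larger than $\tau^{-1/2}$, and dual errors on much smaller scales. In general the iteration can convert one kind into the other, and a change of $\tau$ may then amplify them. We show that a thick contact set suppresses the conversion of dual into primal errors. This yields an energy that is almost monotone for all slowly varying step sizes. The proof borrows weighted energy estimates in the manner of Agmon \cite{A82}, the evaluation of the Lagrangian at averaged iterates as in \cite{HY12}, and moving comparison points as in \cite{ZG23}.

The paper is organized as follows. Section~\ref{sec:prelim} introduces the discrete problem and our assumptions. In Section~\ref{sec:admm} we state the algorithm and prove the upper bound. Section~\ref{sec:model} verifies the assumptions for the example of \cite{BM17} and contains the lower bound. Conclusions are drawn in Section~\ref{sec:concl}.

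\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $s_\pm=\max\{\pm s,0\}$. Generic constants $c,c'>0$ may depend on the data and on the family of meshes, but not on $h$, the step sizes or the iterates. We write $x\lesssim y$ for $x\le cy$, and $x\simeq y$ if also $y\lesssim x$.

\subsection{Finite element spaces}
Let $(\mathcal{T}_h)$, $h\le 1/3$, be a shape regular and quasi-uniform family of triangulations with maximal diameter $h$. By $\mathcal{S}^1(\mathcal{T}_h)$ we denote the continuous, piecewise affine functions with nodal basis $(\varphi_z)$, and by $X$ the subspace with zero boundary values. \emph{Products and nonlinear functions of finite element functions are always taken nodewise.} With $\beta_z=\int_\Omega\varphi_z\,dx$ and a set of nodes $E$ we put
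\[
(v,w)_h=\sum_z\beta_zv(z)w(z),\qquad \|v\|_{h,E}^2=\sum_{z\in E}\beta_zv(z)^2,\qquad |E|_h=\sum_{z\in E}\beta_z .
\]
The induced norm $\|\cdot\|_h$ is elementwise equivalent to the $L^2$ norm, with constants depending only on $d$.

The meshes are assumed to be weakly acute, i.e., $k_{zz'}=-(\nabla\varphi_z,\nabla\varphi_{z'})\ge0$ for $z\ne z'$. Writing $[v]=v(z)-v(z')$ for an edge $zz'$, we have
\begin{equation}\label{eq:edges}
(\nabla v,\nabla w)=\sum_{\text{edges}}k_{zz'}[v][w],\qquad \sum_{z'}k_{zz'}|z-z'|^2\le c_{\mathcal{T}}\beta_z,
\end{equation}
where $c_{\mathcal{T}}$ depends only on $d$ and the shape regularity.

The operator $A:\mathcal{S}^1(\mathcal{T}_h)\to X$ is defined by $(Av,w)_h=(\nabla v,\nabla w)$ for all $w\in X$. It satisfies $\|Av\|_h\lesssim h^{-1}\|\nabla v\|$. Since $A$ annihilates affine functions, \eqref{eq:edges} gives $|A\zeta_h|\lesssim\|D^2\zeta\|_{L^\infty}$ for the nodal interpolant $\zeta_h$ of a smooth function $\zeta$.

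\subsection{Obstacle problem}
Let $f\in L^\infty(\Omega)$ and $\chi\in C^2(\overline\Omega)$ with $\chi<0$ on $\partial\Omega$. Let $u$ minimize
\[
G(v)=\tfrac12\|\nabla v\|^2-(f,v)
\]
among all $v\in H^1_0(\Omega)$ with $v\ge\chi$. Given $\chi_h\in\mathcal{S}^1(\mathcal{T}_h)$ with $\chi_h\le0$ on $\partial\Omega$, let $u_h$ minimize $G$ among all $v\in X$ with $v\ge\chi_h$. We define $f_h\in X$ by $(f_h,v)_h=(f,v)$ for $v\in X$ and set
\[
\lambda_h=f_h-Au_h,\qquad r_h=-\lambda_h,\qquad s_h=u_h-\chi_h,\qquad q_h=A\chi_h-f_h .
\]
Then $r_h\ge0$, $s_h\ge0$, $r_hs_h=0$ and $r_h=q_h+As_h$. Interior nodes with $s_h(z)=0$ are called contact nodes.

\begin{assumption}\label{ass}
There are constants $\Lambda>c_0>0$, independent of $h$, such that the following holds.\\
(i) The contact set $D=\{u=\chi\}\subset\Omega$ is the closure of a nonempty open set with $C^2$ boundary, and $u-\chi\ge c_0\dist(\cdot,D)^2$.\\
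(ii) We have $q_h\le\Lambda-c_0$ at all interior nodes and $q_h\ge c_0$ at the nodes in~$D$.\\
(iii) We have $|s_h-(u-\chi)|\lesssim h^2|\log h|^2$ at all nodes.
\end{assumption}

\begin{remarks}\label{rem:ass}
(1) For smooth data with $-\Delta\chi-f>0$, condition (i) holds if $D\neq\emptyset$ has positive density at each of its boundary points \cite{C77,KN77}. For the generic validity of this property see \cite{FRS20}.\\
(2) For a constant obstacle, (ii) follows from $c_0\le-f\le\Lambda-c_0$. Condition (iii) is the usual maximum norm error estimate, cf.~\cite{B77}.\\
(3) Strict complementarity of the discrete problem is not required.
\end{remarks}

At contact nodes we have $As_h\le0$, and at all other nodes $r_h=0$. Hence
\begin{equation}\label{eq:LS}
0\le r_h\le\Lambda-c_0\ \text{ at all nodes},\qquad r_h\le q_h\ \text{ at the nodes in }D.
\end{equation}

We fix $\delta_0\in(0,1]$ so that the collar $\{0<\dist(\cdot,D)<2\delta_0\}$ lies in $\Omega$ and has normal coordinates with Jacobian between $1/2$ and $2$. We set
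\[
\delta(x)=\min\{\dist(x,D),\delta_0\}.
\]
If $\phi\in H^1(\Omega)$ vanishes on $D$, the one-dimensional Hardy inequality along the normals bounds the integral of $\phi^2/\dist(\cdot,D)^2$ over the collar by $16\|\nabla\phi\|^2$. Suppose that $h\le\delta_0/4$ and that $\phi\in X$ vanishes at all nodes with $\delta\le h$. The elementwise equivalence of norms then gives
\begin{equation}\label{eq:hardy}
\sum_{z:\ h<\dist(z,D)\le\delta_0+h}\beta_z\frac{\phi(z)^2}{\delta(z)^2}\le c_H\|\nabla\phi\|^2,
\end{equation}
where $c_H$ depends only on $d$. We define the exponents
\begin{equation}\label{eq:alpha}
\alpha=\min\bigl\{1/2,(64c_{\mathcal{T}}c_H)^{-1/2}\bigr\},\qquad b=2+5/\alpha .
\end{equation}

\section{Alternating direction method of multipliers}\label{sec:admm}

Assumption~\ref{ass} is in force throughout this section.

\subsection{Minimization problem and saddle-point formulation}
We impose the constraint by
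\[
F(p)=\Lambda\bigl((\chi_h-p)_+,1\bigr)_h,\qquad p\in X.
\]
Subdifferentials refer to $(\cdot,\cdot)_h$. By \eqref{eq:LS} we have $\lambda_h\in\partial F(u_h)$. Thus the penalty is exact: $u_h$ minimizes $F+G$, and $(u_h,u_h;\lambda_h)$ is a saddle point of
\[
\mathcal{L}_\tau(v,p;\lambda)=F(p)+G(v)+(\lambda,v-p)_h+\frac\tau2\|v-p\|_h^2 .
\]

To measure errors we use
\begin{align*}
F_0(v)&=F(u_h+v)-F(u_h)-(\lambda_h,v)_h\\
&=\bigl(r_h,(v+s_h)_+\bigr)_h+\bigl(\Lambda-r_h,(v+s_h)_-\bigr)_h\ge0
\end{align*}
and $I_0(v)=\frac12\|\nabla v\|^2+F_0(v)$. We call $\mu\in X$ \emph{admissible} if $r_h-\Lambda\le\mu\le r_h$. For such $\mu$ the complementarity gap is
\begin{equation}\label{eq:gap}
\begin{split}
\Gamma(v,\mu)&=F_0(v)-(\mu,v+s_h)_h\\
&=\bigl(r_h-\mu,(v+s_h)_+\bigr)_h+\bigl(\Lambda-r_h+\mu,(v+s_h)_-\bigr)_h .
\end{split}
\end{equation}
All nodal contributions to $\Gamma$ are nonnegative. We have $\mu\in\partial F_0(v)$ if and only if $\mu$ is admissible and $\Gamma(v,\mu)=0$.

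\subsection{Algorithm and convergence}
The following scheme is the generalized ADMM of \cite[Algorithm~3.4]{BM17} with a prescribed periodic sequence of step sizes.

\begin{algorithm}[Oscillating ADMM]\label{alg}
Choose $u^0\in X$, $\otau>1$ and $M\in\mathbb{N}$. Set $\lambda^0=f_h-Au^0$ and $j=1$.\\
(1) Set $\tau_j=\otau^{\,\dist(j,2M\mathbb{Z})/M}$.\\
(2) Let $p^j\in X$ minimize $p\mapsto\mathcal{L}_{\tau_j}(u^{j-1},p;\lambda^{j-1})$.\\
(3) Let $u^j\in X$ minimize $v\mapsto\mathcal{L}_{\tau_j}(v,p^j;\lambda^{j-1})$.\\
(4) Set $\lambda^j=\lambda^{j-1}+\tau_j(u^j-p^j)$.\\
(5) Increase $j$ by one and return to (1).
\end{algorithm}

Let $\tl^j=\lambda^{j-1}+\tau_j(u^{j-1}-p^j)\in\partial F(p^j)$, and let $\Pi$ be the projection onto $[-\Lambda,0]$. At the interior nodes, steps (2)--(4) read
\begin{equation}\label{eq:explicit}
\begin{split}
\tl^j&=\Pi\bigl(\lambda^{j-1}+\tau_j(u^{j-1}-\chi_h)\bigr),\\
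\lambda^j&=\tl^j+\tau_j(u^j-u^{j-1})=f_h-Au^j .
\end{split}
\end{equation}

\begin{theorem}[Convergence]\label{thm:main}
There is a constant $c_1$, independent of $h$, with the following property. If $8\le\otau\le h^{-2}$ and $M\ge c_1(\log\otau)^b$, then for every $u^0\in X$ and all $j\ge1$ we have
\[
\|\nabla(u^j-u_h)\|^2\lesssim 2^{-j/(2M)}\bigl(\|u^0-u_h\|_h^2+\|\lambda^0-\lambda_h\|_h^2\bigr)+\omega\,\frac{M}{\otau},
\]
where $\omega=0$ if $\otau=h^{-2}$ and $\omega=1$ otherwise.
\end{theorem}

\begin{corollary}[Complexity]\label{cor:complexity}
Let $0<\varepsilon\le1/2$ and $u^0=0$. Choose $\otau=\min\{h^{-2},\varepsilon^{-3}\}$ and $M=\lceil c_1(\log\otau)^b\rceil$. Then $\|\nabla(u^j-u_h)\|\lesssim\varepsilon$ for all
\[
j\ge c\,\min\{|\log h|,|\log\varepsilon|\}^b\,|\log\varepsilon| .
\]
\end{corollary}

\begin{proof}
The functions $u_h$, $\lambda_h$ and $f_h$ are bounded uniformly in $h$, and $\omega M/\otau\lesssim|\log\varepsilon|^b\varepsilon^3\lesssim\varepsilon^2$.
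\end{proof}

\begin{remarks}
(1) The step sizes do not depend on the iterates or on the location of the contact set.\\
(2) For any $\nu>0$, the choice $\otau=h^{-2}$, $M=\lceil h^{-\nu}\rceil$ is covered for all sufficiently small $h$. It involves no unknown constants and gives $\mathcal{O}(h^{-\nu}|\log\varepsilon|)$ iterations.\\
(3) The indicator functional used in \cite{BM17} corresponds to $\Lambda=\infty$ in \eqref{eq:explicit}. By \eqref{eq:LS}, the two versions of step $j$ agree if $|\lambda^{j-1}-\lambda_h|+\otau|u^{j-1}-u_h|\le c_0$. For $\otau=h^{-2}$ and $u^0=0$, the theorem and inverse estimates show that this holds after $\mathcal{O}(|\log h|)$ periods.
\end{remarks}

The rest of this section proves the theorem. The errors
\[
e^j=u^j-u_h,\qquad \pi^j=p^j-u_h,\qquad l^j=\lambda^j-\lambda_h,\qquad m^j=\tl^j-\lambda_h
\]
satisfy $l^j=-Ae^j$ and $m^j\in\partial F_0(\pi^j)$. The two parts of the residual are
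\begin{equation}\label{eq:res}
\rho^j=\tau_j(e^j-e^{j-1})=l^j-m^j,\qquad \eta^j=\tau_j^{-1}(l^j-l^{j-1})=e^j-\pi^j .
\end{equation}
In particular, $(\rho^j,\eta^j)_h=-\|\nabla(e^j-e^{j-1})\|^2\le0$.

We have $|\log(\tau_{j+1}/\tau_j)|=\kappa$ with $\kappa=(\log\otau)/M$. We define $R$, $t$ and $\gamma$ by
\begin{equation}\label{eq:par}
\kappa=R^{-5-\alpha},\qquad t=R^{-5},\qquad\gamma=R^{-\alpha}.
\end{equation}
Then $\kappa=\gamma t$ and $t\le R^{-1}\le\gamma^2$. The hypothesis on $M$ gives
\begin{equation}\label{eq:small}
2\gamma\le\gamma\log\otau\le c_1^{-\alpha/(5+\alpha)} .
\end{equation}
We enlarge $c_1$ finitely many times below, so $\gamma\log\otau$ may be assumed smaller than any fixed constant. In particular, $t\le1/100$ and $R\ge\max\{3,\log\otau\}$.

\subsection{A Poincar\'e inequality near the contact set}
The first lemma shows that a small complementarity gap acts like a Dirichlet condition on $D$. It is important that $\mu$ only has to be small in a weak sense.

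\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
There is a length $\ell_0$ with $4h\le\ell_0\lesssim h|\log h|$ such that $s_h\ge c_0\delta^2/2$ at all nodes with $\delta\ge\ell_0$, and
\begin{align*}
\bigl\|\min\{|e|,\ell^2\}\bigr\|_{h,\{\delta\le\ell\}}^2
&\lesssim\ell^2\bigl(\|\nabla e\|^2+\|\nabla y\|^2+\Gamma(\pi,\mu)\bigr)\\
&\quad+\|e-\pi\|_h^2+\ell^4\|Ay+\mu\|_h^2
\end{align*}
for all $\ell\ge\ell_0$, all $e,\pi,y\in X$ and all admissible $\mu$.
\end{lemma}

\begin{proof}
We take for $\ell_0$ a large multiple of $h|\log h|$. The bound for $s_h$ follows from Assumption~\ref{ass}(i) and (iii). If $\ell$ exceeds a fixed positive constant, the second assertion follows from $\|e\|_h\lesssim\|\nabla e\|$. We may thus assume that $\ell$ is small.

Let $(x_i)$ be a maximal $\ell$-separated subset of $\{x:B_{2\ell}(x)\subset D\}$. By the interior ball condition, the balls $B_{5\ell}(x_i)$ cover $\{\delta\le\ell\}$. The balls $B_i=B_{6\ell}(x_i)$ lie in $\Omega$ and have bounded overlap. Let $E_i$ be the set of nodes in $B_{5\ell}(x_i)$.

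Let $\zeta_i$ be the nodal interpolant of a smooth cutoff function that equals one on $B_{\ell/2}(x_i)$ and vanishes outside $B_\ell(x_i)$. We can arrange that
\[
0\le\zeta_i\le1,\qquad |\nabla\zeta_i|\lesssim\ell^{-1},\qquad |A\zeta_i|\lesssim\ell^{-2},\qquad \sigma_i:=(1,\zeta_i)_h\simeq\ell^d .
\]
Since $A\zeta_i$ vanishes at the nodes outside $D$, Assumption~\ref{ass}(iii) yields
\[
(q_h-r_h,\zeta_i)_h=-(s_h,A\zeta_i)_h\le\vartheta\sigma_i,\qquad\vartheta=c\,h^2|\log h|^2\ell_0^{-2}.
\]
Here $\vartheta$ is as small as we wish. By Assumption~\ref{ass}(ii) and \eqref{eq:LS}, it follows that $(r_h,\zeta_i)_h\ge(c_0-\vartheta)\sigma_i$, and that the nodes with $s_h>0$ contribute at most $\vartheta\sigma_i/c_0$ to $\sigma_i$. We also have $(\Lambda-r_h,\zeta_i)_h\ge c_0\sigma_i$.

\emph{Case 1: $|(\mu,\zeta_i)_h|\le c_0\sigma_i/2$.} Define the weights
\[
\psi^+=(r_h-\mu)\zeta_i,\qquad\psi^-=(\Lambda-r_h+\mu)\zeta_i
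\]
at contact nodes, and $\psi^\pm=0$ at all other nodes. Then $0\le\psi^\pm\le\Lambda$ and
\[
(\psi^\pm,1)_h\ge(c_0/2-\vartheta-\Lambda\vartheta/c_0)\sigma_i\ge c\ell^d .
\]
Let $a=\min\{e_\pm,\ell^2\}$ and let $\overline a$ be its mean over $B_i$. Since $|\nabla a|\lesssim|\nabla e|$ on every element, the Poincar\'e inequality gives $\|a-\overline a\|_{h,E_i}\lesssim\ell\|\nabla e\|_{L^2(B_i)}$. The properties of the weights give
\[
\ell^d\,\overline a^2\lesssim(\psi^\pm,a^2)_h+\|a-\overline a\|_{h,E_i}^2 .
\]
Using $a^2\le2\ell^2\pi_\pm+2(e-\pi)^2$, we obtain
\[
\|a\|_{h,E_i}^2\lesssim\ell^2\|\nabla e\|_{L^2(B_i)}^2+\ell^2(\psi^\pm,\pi_\pm)_h+\|e-\pi\|_{h,E_i}^2 .
\]
By \eqref{eq:gap}, $(\psi^\pm,\pi_\pm)_h$ is at most the contribution of $E_i$ to $\Gamma(\pi,\mu)$.

\emph{Case 2: $|(\mu,\zeta_i)_h|>c_0\sigma_i/2$.} From $(\mu,\zeta_i)_h=(Ay+\mu,\zeta_i)_h-(\nabla y,\nabla\zeta_i)$ we get
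\[
\ell^d\lesssim\|Ay+\mu\|_{h,E_i}^2+\ell^{-2}\|\nabla y\|_{L^2(B_i)}^2 .
\]
We insert this into the trivial bound $\|\min\{|e|,\ell^2\}\|_{h,E_i}^2\lesssim\ell^{4+d}$.

Summation over $i$ proves the lemma.
\end{proof}

\subsection{Decoupling of primal and dual errors}
For $1\le\tau\le\otau$ we set $\ell=R\tau^{-1/2}$. Since $h\le\otau^{-1/2}$, we have $\ell_0\lesssim\otau^{-1/2}\log\otau$. Hence $\ell\ge\ell_0$ by \eqref{eq:small}. We introduce the weight
\[
\theta=\Theta(\delta/\ell),\qquad\Theta(s)=\min\{1,(s-1)_+\}\,\min\{1,(s/R)^\alpha\}.
\]
It vanishes where $\delta\le\ell$ and equals one where $\delta\ge R\ell$. For $w\in X$ let
\[
w_\flat=\max\{-\ell^2,\min\{w,\ell^2\}\},\qquad w_\sharp=w-w_\flat,\qquad\hw=\theta^2w_\flat+w_\sharp .
\]
Thus $\hw$ arises from $w$ by removing small values near the contact set.

At each node, the map $w\mapsto\hw$ is nondecreasing, is $1$-Lipschitz and fixes zero. It is therefore the gradient with respect to $(\cdot,\cdot)_h$ of a convex functional $\Phi_\tau$ with $\Phi_\tau(0)=0$, and
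\begin{equation}\label{eq:Phi}
0\le\Phi_\tau(w)\le\tfrac12\|w\|_h^2,\qquad\Phi_\tau(w-t\hw)\le\Phi_\tau(w)-\tfrac t2\|\hw\|_h^2 .
\end{equation}
Since $|s\Theta'(s)|\le3$, the derivative of $\hw$ with respect to $\log\tau$ is bounded nodewise by $c|w|$. This gives
\begin{equation}\label{eq:Phitau}
|\Phi_{\tau'}(w)-\Phi_\tau(w)|\lesssim|\log(\tau'/\tau)|\,\|w\|_h^2 .
\end{equation}

The next lemma is the central estimate. It says that in the direction $\hw$ the element $Ae+m$ can be used like a subgradient of $I_0$ at $e$, although $m$ is a subgradient of $F_0$ at a different point $\pi$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $1\le\tau\le\otau$, $e,\pi,v,y\in X$ and $m\in\partial F_0(\pi)$, and let $\mu$ be admissible. Set $w=e-v$, $\eta=e-\pi$ and
\[
Q=I_0(v)+\|\nabla e\|^2+\|\nabla y\|^2+\Gamma(\pi,\mu)+\tau\|\eta\|_h^2+(t\tau)^{-1}\|Ay+\mu\|_h^2 .
\]
Then $t\tau\|w-\hw\|_h^2\lesssim\gamma^2Q$ and
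\[
I_0(v+t\hw)-I_0(v)\le t(Ae+m,\hw)_h+ct\gamma^2Q .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:poincare} to $(e,\pi,y,\mu)$ and to $(v,v,0,0)$. For $s\ge\ell$ this gives
\begin{equation}\label{eq:P}
\bigl\|\min\{|e|+|v|,s^2\}\bigr\|_{h,\{\delta\le s\}}^2\lesssim s^2(1+t\tau s^2)Q .
\end{equation}
The function $w-\hw=(1-\theta^2)w_\flat$ vanishes where $\delta\ge R\ell$. The choice $s=R\ell$, for which $t\tau s^2=R^{-1}\le\gamma^2$, proves the first assertion.

\emph{Step 1: the Dirichlet energy.} Let $\phi=\theta w_\flat$. For an edge $zz'$ let $w_*$ be the larger of $|w_\flat(z)|$ and $|w_\flat(z')|$. Using $[w_\flat][w_\sharp]\ge0$ and $0\le\theta\le1$, we find
\begin{align*}
[w_\flat][\theta^2w_\flat]&=[\phi]^2-w_\flat(z)w_\flat(z')[\theta]^2,\\
[w_\sharp][\theta^2w_\flat]&\ge-2w_*\,|[w_\sharp]|\,|[\theta]|\ge-[w_\sharp]^2-w_*^2[\theta]^2,\\
[w][w_\sharp]&\ge[w_\sharp]^2 .
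\end{align*}
Adding these relations and summing over the edges yields
\begin{equation}\label{eq:cacc}
(\nabla w,\nabla\hw)\ge\|\nabla\phi\|^2-2H,\qquad H=\sum_{\text{edges}}k_{zz'}w_*^2[\theta]^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:H}
H\le\tfrac14\|\nabla\phi\|^2+c\gamma^2Q .
\end{equation}
If $\ell\ge\delta_0$, then $\theta=0$ and $H=0$. Otherwise $h\le\ell/4\le\delta_0/4$, and we distinguish two kinds of edges.

If one endpoint satisfies $\delta<2\ell$, then both satisfy $\delta\le3\ell$, and $|[\theta]|\lesssim\gamma|z-z'|/\ell$. By \eqref{eq:edges} and \eqref{eq:P} with $s=3\ell$, these edges contribute at most $c\gamma^2Q$ to $H$.

On the remaining edges we have $|[\log\theta]|\le\alpha|[\log\delta]|$, and the two values of $\delta$ differ at most by a factor two. Hence
\[
|[\theta]|\le4\alpha|z-z'|\,\theta(z)/\delta(z)
\]
for either endpoint $z$. Moreover, $[\theta]=0$ unless both endpoints lie within the distance $\delta_0+h$ of $D$. By \eqref{eq:edges}, \eqref{eq:hardy} and \eqref{eq:alpha}, these edges contribute at most $16\alpha^2c_{\mathcal{T}}c_H\|\nabla\phi\|^2\le\frac14\|\nabla\phi\|^2$. This proves \eqref{eq:H}.

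From \eqref{eq:cacc} and \eqref{eq:H} we obtain $(\nabla w,\nabla\hw)\ge-c\gamma^2Q$. The product rule on edges gives
\[
\|\nabla\phi\|^2\le2\|\nabla w\|^2+2H,\qquad\|\nabla\hw\|^2\le2\|\nabla w\|^2+8H .
\]
Together with \eqref{eq:H}, this shows $H\lesssim Q$ and $\|\nabla\hw\|^2\lesssim Q$. Since $v=e-w$ and $t\le\gamma^2$, we arrive at
\begin{equation}\label{eq:quad}
\tfrac12\|\nabla(v+t\hw)\|^2-\tfrac12\|\nabla v\|^2\le t(Ae,\hw)_h+ct\gamma^2Q .
\end{equation}

\emph{Step 2: the nonsmooth part.} Write $F_0(v)=\sum_z\beta_zF_z(v(z))$. Each $F_z$ is convex and piecewise affine, with a single kink of size $\Lambda$ at $-s_h(z)$. At a node with $\hw\ne0$ we have $\hw=\sigma w$ for some $\sigma\in(0,1]$. Convexity and $m\in\partial F_z(\pi)$ imply
\begin{align*}
F_z(v+t\hw)-F_z(v)&\le t\sigma\bigl(F_z(e)-F_z(v)\bigr)\\
&\le tm\hw+t\sigma\bigl(F_z(e)-F_z(\pi)-m\eta\bigr).
\end{align*}
The last bracket is at most $\Lambda|\eta|$, and it vanishes if $|e+s_h|>|\eta|$. Therefore
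\begin{equation}\label{eq:nonsmooth}
F_0(v+t\hw)-F_0(v)\le t(m,\hw)_h+t\Lambda\|\eta\|_h|E|_h^{1/2},
\end{equation}
where $E$ is the set of nodes with $\hw\ne0$ and $|e+s_h|\le|\eta|$.

By the definition of $\hw$ and the lower bound for $s_h$ in Lemma~\ref{lem:poincare}, the set $E$ is contained in the union of
\begin{gather*}
E_1=\{\delta\le\ell,\ |w|>\ell^2\},\qquad E_2=\{|\eta|\ge c_0\ell^2/4\},\\
E_3=\{\delta>\ell,\ |e|\ge c_0\delta^2/4\}.
\end{gather*}
Estimate \eqref{eq:P} with $s=\ell$ gives $|E_1|_h\lesssim\ell^{-2}Q$. We also have $|E_2|_h\lesssim\ell^{-4}\tau^{-1}Q\le\ell^{-2}Q$. We split $E_3$ into the layers $s/2<\delta\le s$ with $s=2^i\ell$, $i\ge1$. At most $c\log\otau$ layers are nonempty, and by \eqref{eq:P} each has measure at most $c(s^{-2}+t\tau)Q$. Since $t\tau\ell^2\log\otau=R^{-3}\log\otau\le1$, we get $|E_3|_h\lesssim\ell^{-2}Q$. Consequently,
\[
\|\eta\|_h|E|_h^{1/2}\lesssim\tau^{-1/2}\ell^{-1}Q=R^{-1}Q\le\gamma^2Q .
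\]
Adding \eqref{eq:quad} and \eqref{eq:nonsmooth} completes the proof.
\end{proof}

\subsection{Almost monotonicity}
We supplement the error by three variables that appear only in the analysis. A \emph{state} is a tuple $Z=(e,v,y,\mu)\in X^4$ with admissible $\mu$. With
\[
g=Ay+\mu,\qquad n=e-y+\frac{1-t}{t\tau}\,g,
\]
we define
\begin{align*}
W_\tau(Z)&=I_0(v)+t\tau\Phi_\tau(e-v),\\
Y_\tau(Z)&=-(\mu,y+s_h)_h-\frac12\|\nabla y\|^2+\frac{t(1-t)\tau}{2}\|e-y\|_h^2+\frac{t}{2\tau}\|Ae+\mu\|_h^2,\\
N_\tau(Z)&=t\tau\bigl(\|y-v\|_h^2+\|n\|_h^2\bigr),\\
S_\tau(Z)&=t\tau\bigl(\|e-v\|_h^2+\|e-y\|_h^2\bigr)+\frac1{t\tau}\|g\|_h^2+\frac t\tau\|Ae+\mu\|_h^2 .
\end{align*}
The functional $W_\tau$ measures the primal error. The total energy is
\[
V_\tau=Y_\tau+30\,(W_\tau+N_\tau).
\]

\begin{lemma}[Coercivity]\label{lem:coer}
For $1\le\tau\le\otau$ and every state we have
\[
V_\tau(Z)\simeq I_0(v)+\Gamma(v,\mu)+\|\nabla y\|^2+S_\tau(Z).
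\]
\end{lemma}

\begin{proof}
The definitions of $\Gamma$ and $g$ give the identity
\[
I_0(v)-(\mu,y+s_h)_h-\tfrac12\|\nabla y\|^2=\Gamma(v,\mu)+\tfrac12\|\nabla(y-v)\|^2+(g,v-y)_h .
\]
Since $\|g\|_h\le2t\tau(\|n\|_h+\|e-y\|_h)$, Young's inequality yields
\[
|(g,v-y)_h|\le9N_\tau+\tfrac18t\tau\|e-y\|_h^2 .
\]
This is absorbed by the other terms of $V_\tau$. It remains to use \eqref{eq:Phi} and
\[
N_\tau+t\tau\|e-y\|_h^2+(t/\tau)\|Ae+\mu\|_h^2\simeq S_\tau .\qedhere
\]
\end{proof}

Given any state $Z_{j-1}=(e^{j-1},v,y,\mu)$, we form $\hw$ from $w=e^j-v$ with $\tau=\tau_j$ and set
\begin{equation}\label{eq:update}
Z_j=\bigl(e^j,\ v+t\hw,\ y+t(e^j-y),\ \mu+t(m^j-\mu)\bigr).
\end{equation}
This is again a state. We abbreviate $V_j=V_{\tau_{j+1}}(Z_j)$ and $W_j=W_{\tau_{j+1}}(Z_j)$, and define the dissipation
\[
\Delta_j=\|\nabla(e^j-y)\|^2+\Gamma(\pi^j,\mu)+\tau_j^{-1}\|\rho^j\|_h^2+\tau_j\|\eta^j\|_h^2+S_{\tau_j}(Z_{j-1}).
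\]

\begin{proposition}[Almost monotonicity]\label{prop:mono}
For all $j\ge1$ we have
\begin{align}
V_j+c't\Delta_j&\le(1+ct\gamma^2)V_{j-1},\label{eq:V}\\
W_j&\le W_{j-1}+ct\gamma^2(V_{j-1}+\Delta_j),\label{eq:W}\\
\|\nabla e^j\|^2&\lesssim V_{j-1}+\Delta_j .\label{eq:e}
\end{align}
If $\tau_j\ge\otau/3$, then in addition
\begin{equation}\label{eq:top}
V_{j-1}\lesssim W_{j-1}+\Delta_j+\omega/\otau .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $j$ from $\tau$, $e$, $\pi$, $l$, $m$, $\rho$ and $\eta$. The symbols $v,y,\mu,g,n$ and $N=N_\tau(Z_{j-1})$ refer to $Z_{j-1}$. We set
\[
x=e-y,\qquad T=t\tau\|w-\hw\|_h^2 .
\]
Lemma~\ref{lem:coer} implies \eqref{eq:e}. It also shows that the quantity in Lemma~\ref{lem:dec} satisfies
\begin{equation}\label{eq:Q}
Q\lesssim V_{j-1}+\Delta_j .
\end{equation}
In Steps 1 to 4 all functionals are evaluated with the same $\tau$.

\emph{Step 1: the functional $W$.} By \eqref{eq:res} we have $Ae+m=-\rho$. Convexity gives $\tau\Phi_\tau(w)-\tau\Phi_\tau(e^{j-1}-v)\le(\rho,\hw)_h$. With Lemma~\ref{lem:dec} and \eqref{eq:Phi} we obtain
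\begin{equation}\label{eq:stepW}
W_\tau(Z_j)-W_\tau(Z_{j-1})\le-\tfrac12t^2\tau\|\hw\|_h^2+ct\gamma^2Q .
\end{equation}

\emph{Step 2: the functional $N$.} The update \eqref{eq:update} replaces $g$ by $(1-t)g-t\rho$, and hence $n$ by $(1-t)n$. It replaces $y-v$ by $(1-t)(y-v)+t(w-\hw)$. Thus
\begin{equation}\label{eq:stepN}
N_\tau(Z_j)-N_\tau(Z_{j-1})\le-tN+tT .
\end{equation}

\emph{Step 3: the functional $Y$.} Let $\xi=m-\mu$. The sum of the first two terms of $Y_\tau$ changes by
\[
-t(\xi,y+s_h)_h-t(g,x)_h-t^2(\xi,x)_h-\tfrac12t^2\|\nabla x\|^2 .
\]
We have $y=\pi-x+\eta$, and $(\xi,\pi+s_h)_h=\Gamma(\pi,\mu)$ because $\Gamma(\pi,m)=0$. The change is therefore at most
\[
t\bigl((1-t)(\xi,x)_h-(\xi,\eta)_h-(g,x)_h-\Gamma(\pi,\mu)\bigr).
\]
We insert $\xi=-Ax-\rho-g$ in the first product and $\xi=l-\mu-\rho$ in the second. Since $(\rho,\eta)_h\le0$, the result is at most
\[
-t\bigl((1-t)\|\nabla x\|^2+(1-t)(\rho,x)_h+(l-\mu,\eta)_h+\Gamma(\pi,\mu)\bigr)+2t|(g,x)_h| .
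\]
By \eqref{eq:res},
\begin{align*}
2(\rho,x)_h&=\tau\|x\|_h^2-\tau\|e^{j-1}-y\|_h^2+\tau^{-1}\|\rho\|_h^2,\\
2(l-\mu,\eta)_h&=\tau^{-1}\|l-\mu\|_h^2-\tau^{-1}\|l^{j-1}-\mu\|_h^2+\tau\|\eta\|_h^2 .
\end{align*}
The last two terms of $Y_\tau(Z_j)$ contain the squared norms of $(1-t)x$ and of $(1-t)(l-\mu)+t\rho$. These are at most $\|x\|_h^2$ and $(1-t)\|l-\mu\|_h^2+t\|\rho\|_h^2$, respectively. Altogether,
\begin{equation}\label{eq:stepY}
Y_\tau(Z_j)-Y_\tau(Z_{j-1})\le-\tfrac t3U+2t|(g,x)_h|,
\end{equation}
where
\[
U=\|\nabla x\|^2+\Gamma(\pi,\mu)+\tau^{-1}\|\rho\|_h^2+\tau\|\eta\|_h^2+(t/\tau)\|l-\mu\|_h^2 .
\]

\emph{Step 4: summation.} We have
\[
x=\hw+(w-\hw)-(y-v),\qquad g=\frac{t\tau}{1-t}\bigl(n-x+\tau^{-1}\rho\bigr).
\]
It follows that
\begin{equation}\label{eq:gx}
2|(g,x)_h|\le t\tau\|x\|_h^2+(t\tau)^{-1}\|g\|_h^2\le12\bigl(N+t\tau\|\hw\|_h^2+T+tU\bigr).
\end{equation}
The same identities, together with $e^{j-1}=e-\rho/\tau$ and $l^{j-1}=l-\tau\eta$, show that
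\[
\Delta_j\lesssim U+N+t\tau\|\hw\|_h^2+T .
\]
We add \eqref{eq:stepY} and thirty times the sum of \eqref{eq:stepW} and \eqref{eq:stepN}. Using \eqref{eq:gx}, $t\le1/100$ and $T\lesssim\gamma^2Q$, we find
\begin{equation}\label{eq:stepV}
V_\tau(Z_j)-V_{j-1}\le-c't\Delta_j+ct\gamma^2Q .
\end{equation}

\emph{Step 5: change of the step size.} The formulas for the updated variables in Steps 2 and 3 and the nodewise bound $|w-t\hw|\le|w|$ give $S_\tau(Z_j)\lesssim\Delta_j$. By \eqref{eq:Phitau} and the explicit dependence of the other terms on $\tau$,
\[
V_j-V_\tau(Z_j)\lesssim\kappa S_\tau(Z_j)\lesssim\gamma t\Delta_j .
\]
For small $\gamma$, this estimate, \eqref{eq:stepV} and \eqref{eq:Q} imply \eqref{eq:V}. Similarly,
\[
W_j-W_\tau(Z_j)\lesssim\kappa\,t\tau\|w\|_h^2\lesssim\gamma t\bigl(t\tau\|\hw\|_h^2+T\bigr).
\]
The first term is absorbed by the negative term in \eqref{eq:stepW}, and \eqref{eq:W} follows.

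\emph{Step 6: large step sizes.} From $y=\pi-x+\eta$, $F_0\ge0$ and $\mu=g-Ay$ we get
\begin{align*}
-(\mu,y+s_h)_h&\le\Gamma(\pi,\mu)+(g,x)_h-(\nabla y,\nabla x)-(\mu,\eta)_h\\
&\le c\Delta_j+\tfrac14\|\nabla y\|^2+\|\mu\|_h\|\eta\|_h .
\end{align*}
Let $\tau\ge\otau/3$. Since $|\mu|\le\Lambda$, the last term is at most $c/\otau+\Delta_j$. If $\otau=h^{-2}$, we use instead $\|\mu\|_h\le\|g\|_h+c\tau^{1/2}\|\nabla y\|$, which bounds that term by $c\Delta_j+\frac14\|\nabla y\|^2$. In both cases $Y_\tau(Z_{j-1})\le c(\Delta_j+\omega/\otau)$. As $N\lesssim\Delta_j$, this proves \eqref{eq:top}.
\end{proof}

\subsection{Contraction over one period}
Small step sizes make $W$ small. By \eqref{eq:W} it stays small while the step size grows. By \eqref{eq:top} it then controls the whole energy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $t\gamma^2M=\gamma\log\otau$, which is small by \eqref{eq:small}. Suppose that \eqref{eq:update} is started from any state $Z_i$ with first component $e^i$, where $0\le i<2M$. Then \eqref{eq:V} gives
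\begin{equation}\label{eq:stab}
\max_{i\le j\le2M}V_j+t\sum_{j=i+1}^{2M}\Delta_j\lesssim V_i .
\end{equation}

Let $Z_0$ be a state with first component $e^0$, and set $a=V_0$. By \eqref{eq:e} and \eqref{eq:stab},
\begin{equation}\label{eq:all}
\|\nabla e^j\|^2\lesssim a/t\qquad\text{for }1\le j\le2M .
\end{equation}
Moreover, there is an index $1\le i\le\lceil1/t\rceil$ with $\Delta_i\lesssim a$, and hence $\|\nabla e^i\|^2\lesssim a$. Since $\kappa=\gamma t$, we have $i<M/2$ and $\tau_{i+1}\le3$.

We now replace $Z_i=(e^i,v,y,\mu)$ by $(e^i,0,y,\mu)$. By Lemma~\ref{lem:coer} and $\tau_{i+1}\le3$, the old variables satisfy $\|g\|_h^2\lesssim a$ and
\[
\Gamma(0,\mu)\le\Gamma(v,\mu)+(g,v)_h-(\nabla y,\nabla v)\lesssim a .
\]
We also have $\|e^i\|_h^2\lesssim a$. Lemma~\ref{lem:coer} and \eqref{eq:Phi} thus give, for the new state,
\[
V_i\lesssim a,\qquad W_i\lesssim ta .
\]
We continue \eqref{eq:update} from the new state. By \eqref{eq:W} and \eqref{eq:stab}, for $i\le j\le2M$,
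\[
W_j\lesssim(t+t\gamma^2M+\gamma^2)\,a\lesssim(\gamma\log\otau)\,a .
\]

There are at least $1/\kappa$ indices $j$ with $M-1/\kappa\le j\le M$. All of them satisfy $j>i$ and $\tau_j\ge\otau/3$. By \eqref{eq:stab}, one of them has $\Delta_j\lesssim\kappa a/t=\gamma a$. We apply \eqref{eq:top} at this index and then \eqref{eq:stab} from the index $j-1$. For sufficiently large $c_1$ this yields
\[
V_{2M}\le c(\gamma\log\otau)\,a+c\,\omega/\otau\le a/2+c\,\omega/\otau .
\]

The step sizes have period $2M$, so the argument can be repeated. We obtain $V_{2kM}\le2^{-k}V_0+c\,\omega/\otau$ for all $k\ge0$. The initial state $Z_0=(e^0,0,0,0)$ satisfies $V_0\lesssim t(\|e^0\|_h^2+\|l^0\|_h^2)$. Estimate \eqref{eq:all}, applied in each period, and $1/t\le M$ prove the theorem.
\end{proof}

\section{Application to a model problem}\label{sec:model}

\subsection{Example and regularity}
We consider the obstacle example of \cite{BM17}.

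\begin{example}\label{ex}
Let $\Omega=(0,1)^2$, $f=-5$ and $\chi=\chi_h=-1/4$. The mesh consists of squares of side $\hbar=2^{-k}$, halved by parallel diagonals, so that $h=\sqrt2\,\hbar$.
\end{example}

Here $A$ is the five-point operator, and $\beta_z=\hbar^2$ and $f_h=-5$ at the interior nodes.

\begin{proposition}\label{prop:ex}
Example~\ref{ex} satisfies Assumption~\ref{ass} for every $\Lambda>5$.
\end{proposition}

\begin{proof}
Condition (ii) holds because $q_h=5$.

For (i), note that $-\Delta u=-5\cdot1_{\Omega\setminus D}$ and $u\le0$. The function $\psi=x_1(1-x_1)x_2(1-x_2)$ satisfies $-\Delta\psi\le1$ and equals $1/16$ at the center $x_c$ of $\Omega$. If $D$ had measure zero, then $u(x_c)\le-5/16<\chi$. Hence $D$ has positive measure.

Let $\nu$ be one of the eight axis or diagonal directions, and let $s>0$. Reflection in the line $(x-x_c)\cdot\nu=s$ maps the cap $\{x\in\Omega:(x-x_c)\cdot\nu>s\}$ into $\Omega$. By the comparison principle, $u$ dominates its reflection on the cap. Thus $u$ is nondecreasing in the direction $\nu$ where $(x-x_c)\cdot\nu>0$.

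Near each $x\ne x_c$ this applies to two independent directions. Hence $D$ contains a truncated cone with vertex $x$ for every $x\in D\setminus\{x_c\}$. Monotonicity, symmetry and $|D|>0$ also show that $x_c$ is an interior point of $D$. So $D$ has positive density at all of its boundary points, and (i) follows from Remarks~\ref{rem:ass}(1).

For (iii), let $\widetilde u_h$ be the Ritz projection of $u$. Odd reflection and the Calder\'on--Zygmund estimate give $\|u\|_{W^{2,p}}\lesssim p$ for $p\ge2$. The interpolation error of $u$ in $L^\infty$ is therefore at most $ch^2|\log h|$. On polygons with quasi-uniform meshes, the Ritz projection is quasi-optimal in $L^\infty$ up to a factor $c|\log h|$ \cite{S80}. Hence $|u-\widetilde u_h|\lesssim h^2|\log h|^2$.

We have $A\widetilde u_h\ge f_h$, with equality at nodes whose distance from $D$ exceeds $h$. At the other nodes $u-\chi\lesssim h^2$. Let $\epsilon$ be a large multiple of $h^2|\log h|^2$. Where $u_h-\widetilde u_h>\epsilon$, we have $u_h>\chi$ and so $A(u_h-\widetilde u_h)\le0$. Where $\widetilde u_h-u_h>\epsilon$, we have $A\widetilde u_h=f_h$ and so $A(\widetilde u_h-u_h)\le0$. The discrete maximum principle gives $|u_h-\widetilde u_h|\le\epsilon$.
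\end{proof}

By Corollary~\ref{cor:complexity} and an inverse estimate, Algorithm~\ref{alg} with $u^0=0$ achieves $\|u^j-u_h\|_{L^\infty}\le h^2/64$ for this example within $\mathcal{O}(|\log h|^{b+1})$ iterations.

\subsection{Failure of non-increasing step sizes}
The following bound holds for both formulations of the constraint. The step sizes may be chosen with full knowledge of the solution.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider Example~\ref{ex} with $5<\Lambda\le\infty$, $u^0=0$ and $\lambda^0\in\{0,f_h\}$. Let $(u^j,\lambda^j)$ be generated by \eqref{eq:explicit} with arbitrary step sizes $\tau_1\ge\tau_2\ge\dots>0$. If $h$ is sufficiently small and $\|u^J-u_h\|_{L^\infty}\le h^2/64$, then
\[
J\ge c\,h^{-1/3}|\log h|^{-1/6}.
\]
\end{theorem}

\begin{proof}
Edges and neighbors refer to the square grid. We assume $\hbar\le1/20$.

\emph{Step 1: the exact multiplier has a jump.} The maximum principle gives $u_h\ge-\frac52x_i(1-x_i)$ for $i=1,2$. Hence contact nodes have distance at least $1/10$ from $\partial\Omega$. The function $\psi$ from the previous proof also satisfies $A\psi\le1$. If $\max r_h<1$, then $Au_h=r_h-5$ would imply $u_h(x_c)<-1/4$. So $r_h\ge1$ at some contact node.

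If every contact node has a neighbor with $s_h>0$, then $r_h$ jumps by at least one across some edge. Otherwise, take a rightmost contact node whose four neighbors are contact nodes. There $r_h=5$, while its right neighbor is adjacent to a node with $r_h=0$. In either case there is an edge at distance at least $1/20$ from $\partial\Omega$ with $|[\lambda_h]|\ge1$. From now on $[\cdot]$ refers to this edge. The hypothesis gives $|\lambda^J-\lambda_h|\le8\hbar^{-2}h^2/64=1/4$, so that
\begin{equation}\label{eq:jump}
|[\lambda^J]|\ge1/2 .
\end{equation}

\emph{Step 2: before the first contact.} Let $i\in\{0,\dots,J\}$ be maximal with $\tl^1=\dots=\tl^i=0$. If $\lambda^0=0$, then $i\ge1$. Thus $\lambda^i=f_h-Au^i$ in both cases. For $j\le i$, \eqref{eq:explicit} yields
\[
f_h-Au^j=\prod_{k=1}^j\tau_k(A+\tau_k)^{-1}f_h .
\]
Since $\tau(A+\tau)^{-1}=\int_0^\infty\tau\exp(-\tau s)\exp(-sA)\,ds$, this is an average of the functions
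\[
\exp(-sA)f_h=-5\,\phi_s(x_1)\phi_s(x_2).
\]
Here $\phi_s=\exp(-sA_1)1$, and $A_1$ is the one-dimensional Dirichlet difference operator. We have $0\le\phi_s\le1$, and $\phi_s$ is concave because $A_1\phi_s=\exp(-sA_1)A_11\ge0$. Its slope on $[1/20,19/20]$ is therefore at most $20$ in modulus. It follows that
\[
|[\lambda^i]|\le100\,\hbar,\qquad-5\le\lambda^i\le0,\qquad u^i\ge-5\sum_{k=1}^i\tau_k^{-1}.
\]

By \eqref{eq:jump} we have $i<J$ for small $h$. Then $\lambda^i+\tau_{i+1}(u^i+1/4)<0$ at some node, which requires $5\sum_{k\le i+1}\tau_k^{-1}>1/4$. The monotonicity of the step sizes gives
\[
\tau_j\le20J\qquad\text{for all }j>i .
\]

\emph{Step 3: after the first contact.} By \eqref{eq:res} and the monotonicity of $\partial F$,
\[
(\rho^j,e^j)_h+(\eta^j,l^j)_h=(\rho^j,\eta^j)_h-\|\nabla e^j\|^2-(m^j,\pi^j)_h\le0
\]
for $j>i$. As in \cite[Theorem~3.7]{BM17}, this implies for non-increasing step sizes that
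\[
\|l^j\|_h^2+\tau_j^2\|e^j\|_h^2\le\|l^i\|_h^2+\tau_{i+1}^2\|e^i\|_h^2\lesssim J^2 .
\]
Hence $\|Au^j\|_h\lesssim J$ for $j\ge i$.

The functions $2\sin(\pi k_1x_1)\sin(\pi k_2x_2)$ with $1\le k_1,k_2<1/\hbar$ form an orthonormal eigenbasis of $A$. Their eigenvalues are at least $4(k_1^2+k_2^2)$. Expansion in this basis and the Cauchy--Schwarz inequality give
\[
|[u^j]|\lesssim\hbar\Bigl(\sum_{k_1,k_2}\frac1{k_1^2+k_2^2}\Bigr)^{1/2}\|Au^j\|_h\lesssim h|\log h|^{1/2}J .
\]
Since $\Pi$ is $1$-Lipschitz and $\chi_h$ is constant, \eqref{eq:explicit} implies
\[
|[\lambda^j]|\le|[\lambda^{j-1}]|+\tau_j\bigl(2|[u^{j-1}]|+|[u^j]|\bigr).
\]
Summing over $i<j\le J$ gives $|[\lambda^J]|\lesssim h|\log h|^{1/2}J^3$. The assertion follows from \eqref{eq:jump}.
\end{proof}

\begin{remarks}
(1) The Variable-ADMM of \cite{BM17} returns to its initial values at each restart and never increases the step size between restarts. The theorem applies to its last run, and hence to its total number of iterations.\\
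(2) The theorem concerns a tolerance that tends to zero with $h$. It is consistent with the nearly constant iteration numbers reported in \cite{BM17} for a fixed tolerance.
\end{remarks}

\section{Conclusion}\label{sec:concl}

For the obstacle problem under Assumption~\ref{ass}, the analysis shows the following.
\begin{itemize}
\item Varying a single scalar step size reduces the bound on the number of iterations per digit from $h^{-1}$ to a power of $|\log h|$. Uniformly in $h$, the number of iterations is polylogarithmic in the accuracy.
\item The step size must be allowed to increase. Non-increasing step sizes need polynomially many iterations even for a constant load and a constant obstacle.
\item The exponent $b$ given by the proof is large and has not been optimized. The result is asymptotic, and no claim is made about iteration numbers on meshes of moderate size.
\item We do not know whether a polylogarithmic bound holds for singular free boundaries, or for $\Lambda=\infty$ from arbitrary initial values.
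\end{itemize}

\end{document}
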